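# Exact Partition Frontiers for Local Refits and Derivative Synchronization

Claude

*Autonomous unpublished manuscript*

*Score Reconstruction from Subsample Fits and Lattice Lower Bounds in Distributed Likelihood Estimation*

Theoretical research note • January 2027

## Abstract

Boucher and GPT-6.1 (2026) combine local jackknife refits with a global Newton step and match the centralized maximum likelihood estimator with $K=o(N^{7/8})$ or $K=o(N^{11/12})$ partitions. We determine the minimax limit of this architecture. A procedure may see the fit on every subsample of every block. It may then run $q$ synchronized derivative evaluations, each at one common point, and it has no other access to the model.

We consider i.i.d. data and fixed-dimensional concave quasi-likelihoods with a bounded, nondegenerate score of smoothness $s\ge2$. If each evaluation returns $s$ derivatives, first-order equivalence is uniformly attainable if and only if $K=o(N^{1-1/(2s^{q+1})})$. The upper bound reconstructs block scores from polynomially many random refits, with error of order $m^{-s}$ at block size $m$. Averaged local corrections of polynomially bounded size cannot improve on the bias exponent $s/2$.

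With a Lipschitz Hessian and one synchronization, the exact partition exponent is $7/8$. It becomes $11/12$ if a second-order bias expansion holds at the sample sizes used, and $17/18$ if the likelihood is also correctly specified.

**Keywords:** distributed maximum likelihood; jackknife; minimax lower bound; reverse Littlewood–Offord inequality; Bartlett identities.

**JEL codes:** C13, C15, C55.

## 1. Introduction

When $N$ observations are stored on $K$ workers, each local fit uses only $m=N/K$ of them, and its bias survives averaging. Workers can reduce this bias by refitting on subsamples, or the coordinator can pay for a synchronization and take a Newton step. Boucher and GPT-6.1 (2026), hereafter BG, price one remedy against the other. They show that an initializer with bias of order $m^{-r}$, followed by $q$ Newton steps, suffices when $K=o(N^{1-1/(2^{q+1}r)})$. They prove sharpness for one algorithm in one model and ask for the frontier over a class of likelihoods.

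Zhang et al. (2013) analyze averaging with a subsampling correction, Huang and Huo (2019) add a Newton step, and Dhaene and Jochmans (2015) develop higher-order split-sample corrections. For binomial functionals of smoothness $s$, Jiao and Han (2020) show that jackknives with bounded coefficients attain the bias exponent $s/2$ and in general no more. Yin (2022) estimates curvature from variation across workers and adjusts a one-step estimator with third derivatives. Other methods give workers more access, through modified local problems (Jordan et al., 2019; Fan et al., 2023) or gradients at worker-specific points (Salehkaleybar et al., 2021). The last paper also proves a lower bound for one round of bit-limited messages. We know of no earlier lower bound for unlimited refitting followed by synchronization.

We keep the two primitives of BG and remove every restriction on how their outputs are combined. How large can $K$ be when all subsample fits are free and only $q$ derivative phases are allowed?

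Theorem 2.5 answers this for three classes of concave criteria with bounded derivatives. Its main ingredient is that subsample fits determine the estimating equation to order $m^{-s}$, twice the jackknife exponent, without any bias expansion. A gap in the lattice of sample means shows that they determine it no further. Under correct specification, a synchronization can triple the order of the error where Newton's method doubles it. These results concern procedures limited to the two primitives, and they are not lower bounds for arbitrary communication protocols.

## 2. Model, procedures, and the frontier theorem

### 2.1 Criteria and model classes

Let $X_1,\dots,X_N$ be i.i.d. with law $P$, split into blocks $\mathcal D_1,\dots,\mathcal D_K$ of size $m$. Throughout, $m\to\infty$ and $m$ is divisible by four. The criterion $\ell(x;\theta)$ is a log-likelihood or quasi-log-likelihood on a convex set $\Theta\subseteq\mathbb R^p$, with $p$ fixed.

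Write $\ell_i=\ell(X_i;\cdot)$, with gradient $\dot\ell_i$ and Hessian $\ddot\ell_i$. A set subscript on a family of functions denotes a sum, as in $\dot\ell_S=\sum_{i\in S}\dot\ell_i$. The fit $\widehat\theta_S$ is a maximizer of $\ell_S$, or a failure symbol if none exists. The centralized fit is $\widehat\theta_N$, and $g_N,H_N$ are the full-sample average score and Hessian.

Fix an integer $s\ge2$ and a constant $L$, sufficiently large in terms of $p$ and $s$.

**Assumption 2.1 (Smoothness $s$).** The closed ball $\mathcal U$ of radius $1/L$ about $\theta_0$ lies in the interior of $\Theta$. For every $x$, the function $\ell(x;\cdot)$ is concave. On $\mathcal U$, its derivatives of orders $1,\dots,s$ are bounded by $L$, and the last is $L$-Lipschitz. Moreover $\mathbb E\dot\ell_1(\theta_0)=0$, and
$$\Gamma=-\mathbb E\ddot\ell_1(\theta_0),\qquad V=\operatorname{Var}\dot\ell_1(\theta_0)$$
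have eigenvalues at least $1/L$.

The case $s=2$ is a Lipschitz Hessian.

**Assumption 2.2 (Bias expansion).** There are vectors $b_1,b_2$ such that, for $n\in\{m/4,m/2,m,N\}$, the fit on $n$ observations satisfies
$$\widehat\theta_n-\theta_0=\frac1n\sum_{i\le n}\Gamma^{-1}\dot\ell_i(\theta_0)+R_n,\qquad \mathbb E|R_n|^2\le \frac L{n^2},\qquad \Big|\mathbb ER_n-\frac{b_1}n-\frac{b_2}{n^2}\Big|\le \frac L{n^3}.$$

**Assumption 2.3 (Correct specification).** We have $\ell=\log f$, where $f(\cdot;\theta)$ is a probability density for every $\theta\in\mathcal U$, and $P$ has density $f(\cdot;\theta_0)$.

Let $\mathcal M_s$ be the class of pairs $(\ell,P)$ satisfying Assumption 2.1. Let $\mathcal M_2^{b}\subset\mathcal M_2$ add Assumption 2.2, and let $\mathcal M_2^{bc}$ add Assumption 2.3 as well. The last class is the setting of BG, with uniform constants, concavity and bounded derivatives.

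### 2.2 Refit procedures

**Definition 2.4.** A *$q$-phase refit procedure* knows $N,K,p,s,L$ but neither $\ell$ nor $P$, and it may be randomized.

1. It first receives $\widehat\theta_S$ for every nonempty $S$ contained in a block.
2. In each of $q$ successive phases it chooses one point. Every worker returns the derivatives of orders $1,\dots,s$ of its block criterion at that point.
3. It outputs an estimate $\widetilde\theta$.

The procedure is *efficient* on a class if $\sqrt N(\widetilde\theta-\widehat\theta_N)\to0$ in probability, uniformly over the class.

For $s=2$ a phase returns scores and Hessians, so all the estimators of BG are refit procedures.

**Theorem 2.5 (Exact frontiers).** *Fix $q\ge0$. For each class in Table 1, an efficient $q$-phase refit procedure exists if and only if*
$$\boxed{K=o\big(N^{1-1/(2\gamma)}\big).}\tag{1}$$

Table 1: The order $\gamma$ and the exact exponent in (1).

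| Class | $\gamma$ | $q=0$ | $q=1$ | $q=2$ |
|---|---|---|---|---|
| $\mathcal M_s$ | $s^{q+1}$ | $1-\frac1{2s}$ | $1-\frac1{2s^2}$ | $1-\frac1{2s^3}$ |
| $\mathcal M_2$ | $2^{q+1}$ | $3/4$ | $7/8$ | $15/16$ |
| $\mathcal M_2^{b}$ | $3\cdot2^q$ | $5/6$ | $11/12$ | $23/24$ |
| $\mathcal M_2^{bc}$ | $3^{q+1}$ | $5/6$ | $17/18$ | $53/54$ |

Condition (1) says that $m^{-\gamma}=o(N^{-1/2})$. Sections 3–5 prove sufficiency, and Section 6 proves necessity.

**Remark 2.6 (The exchange rate).** The envelope of BG assigns the order $2^{q+1}$ to an uncorrected average followed by $q+1$ Newton steps. On $\mathcal M_2$, unlimited refitting therefore buys exactly the gain of one Newton step.

### 2.3 Conventions

Constants $c,C$ depend only on fixed parameters, and all stochastic orders are uniform over the class.

We often use a standard *localization* fact. Suppose a concave function has Hessian $\preceq-c\,\mathrm{Id}$ on a ball of radius $\varrho$ about $t$, and its gradient at $t$ has norm $\varepsilon<c\varrho$. Then it has a unique maximizer, which is stationary and lies within $\varepsilon/c$ of $t$. With a Taylor expansion, this gives
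$$\widehat\theta_N-\theta_0=\Gamma^{-1}g_N(\theta_0)+O_p(N^{-1})=O_p(N^{-1/2}).\tag{2}$$

## 3. Reconstructing block scores from refits

Each fit supplies a relation $\dot\ell_S(\widehat\theta_S)=0$ that is linear in the unknown scores. On a window of width $O(1/m)$, each score is a polynomial up to an error $O(m^{-s})$. We show that the fits landing in such a window determine these polynomials, once a common matrix factor has been fixed. This section uses only Assumption 2.1.

### 3.1 A leave-one-out normalization

Split a block into halves $A,B$ of size $n=m/2$. Put $\lambda=\sqrt{(\log m)/m}$ and $\mathcal B=\{t:|t-\theta_0|\le2\lambda\}$. With all derivatives evaluated at $\theta_0$, let
$$\delta_A=\Big|\frac{\dot\ell_A}n\Big|+\Big\|\frac{\ddot\ell_A}n+\Gamma\Big\|+\Big\|\frac1n\sum_{i\in A}\dot\ell_i\dot\ell_i^\top-V\Big\|.$$
Then $\mathbb E\delta_A^2\le C/m$. By Hoeffding's inequality there is a constant $C_0$ with $\mathbb P(\delta_A>C_0\lambda)\le m^{-s}$. Call $A$ *regular* if $\delta_A\le C_0\lambda$. Define
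$$z_i=n(\widehat\theta_A-\widehat\theta_{A\setminus\{i\}})\quad(i\in A),\qquad M_A(\theta)=\frac1n\sum_{i\in A}\dot\ell_i(\theta)z_i^\top,\qquad M=V\Gamma^{-1}.$$

Suppose $A$ is regular. Localization at $\theta_0$ gives $|\widehat\theta_A-\theta_0|\le C\delta_A$. The score of $A\setminus\{i\}$ at $\widehat\theta_A$ is $-\dot\ell_i(\widehat\theta_A)$, so localization at $\widehat\theta_A$ gives $|z_i|\le C$. Integrating the Hessian between the two fits gives $z_i=\Gamma^{-1}\dot\ell_i(\theta_0)+O(\delta_A+1/m)$. Hence
$$M_A(\theta)=M+O\big(\delta_A+m^{-1}+|\theta-\theta_0|\big).\tag{3}$$
For large $m$, on the ball $|\theta-\theta_0|\le3\lambda$, the matrix $M_A^{-1}$ therefore has bounded derivatives through order $s-1$, and the last has a bounded Lipschitz constant.

### 3.2 A stability inequality for random subsamples

We need a lower bound on the chance that a random subset nearly reproduces several weighted sums. The fair-coin case is due to Beck (1983); see also He et al. (2024). Appendix A proves the following version.

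**Lemma 3.1 (Small balls).** *For each $D$ there are $C_D,c_D>0$ with the following property. If $v_1,\dots,v_k\in\mathbb R^D$ have norm at most one and the $\xi_i$ are independent Bernoulli$(w_i)$ variables, then*
$$\mathbb P\Big(\Big|\sum_i(\xi_i-w_i)v_i\Big|\le C_D\Big)\ge c_Dk^{-D/2}.$$

For each $I\in\{A,B,A\cup B\}$, draw $F$ independent, uniformly random subsets of $I$. Let $h=\rho/m$, where $\rho$ is a constant. Given a point $t$, put $u_S=(\widehat\theta_S-t)/h$. Let $\mathcal S_I(t)$ consist of the drawn subsets of $I$ for which $|u_S|\le1$.

For real polynomials on $\mathbb R^p$ of degree less than $s$, let $\|\cdot\|$ be the supremum norm on the unit ball. For a family $\phi=(\phi_i)_{i\in I}$ of such polynomials, put
$$\|\phi\|_*^2=\|\phi_I\|^2+\sum_{i\in I}\|\phi_i\|^2.$$

**Proposition 3.2 (Stability).** *There are constants $\rho,C$ and an integer $\kappa$, depending only on $p,s,L$, such that the following holds for $F=m^\kappa$ and large $m$. Let $A,B$ be regular, $t\in\mathcal B$ and $I\in\{A,A\cup B\}$. With probability at least $1-e^{-m}$ over the drawn subsets, every family $\phi$ with $\sum_{i\in A}\phi_iz_i\equiv0$ satisfies*
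$$\|\phi\|_*\le C\max_{S\in\mathcal S_I(t)}|\phi_S(u_S)|.\tag{4}$$

*Proof.* First fix one such family with $\|\phi\|_*=1$. We construct fractional weights that detect it and then round them to a subset, in the spirit of Beck and Fiala (1981). An integer $J$ and the constant $\rho$ will be chosen in Step 3. The constants $c_1,C_1,C_2,C_3$ depend on neither, and $o(\cdot)$ refers to $m\to\infty$ with both fixed.

*Step 1: weights that detect $\phi$.* The norm $\|\cdot\|$ is equivalent to the $L^2$ norm on the ball of radius $1/2$. Averaging $\phi_I^2+\sum_i\phi_i^2$ over that ball gives a point $u_*$ with $|u_*|\le1/2$ such that the vector $\alpha=(\phi_i(u_*))_{i\in I}$ satisfies
$$\Big|\sum_i\alpha_i\Big|+|\alpha|\ge c_1.$$
Replacing $\phi$ by $-\phi$ if necessary, assume $\sum_i\alpha_i\ge0$.

Let $T$ index the $J$ largest values of $\|\phi_i\|$, so that $\|\phi_i\|\le J^{-1/2}$ for $i\notin T$. Set
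$$w_i'=\frac12+\frac{\alpha_i}{4|\alpha|}\quad(i\notin T),\qquad w_i'=\mathbf 1\{\alpha_i\ge0\}\quad(i\in T).$$
The second choice makes $w_i'\alpha_i$ at least as large as the first would. Therefore
$$\sum_iw_i'\alpha_i\ge \frac{c_1}4,\qquad \sum_i(w_i'-\tfrac12)^2\le J.$$

*Step 2: making the weighted score vanish.* Let $\theta_*=t+hu_*$. Put $w_i=w_i'+z_i^\top\beta$ for $i\in A\setminus T$ and $w_i=w_i'$ otherwise, where
$$\Big(\sum_{i\in A\setminus T}\dot\ell_i(\theta_*)z_i^\top\Big)\beta=-\sum_{i\in I}w_i'\dot\ell_i(\theta_*).$$
By (3), the matrix on the left is $n(M+o(1))$. The right side is $-\frac12\dot\ell_I(\theta_*)+O(\sqrt{mJ})=O(m\lambda)$. Thus $|\beta|=O(\lambda)$. It follows that $w\in[0,1]^I$ and
$$\sum_i(2w_i-1)^2\le C\log m,\qquad \sum_iw_i\dot\ell_i(\theta_*)=0,\qquad \sum_iw_i\ddot\ell_i(\theta_*)=-\frac{|I|}2\Gamma+o(m).\tag{5}$$

Write $\phi_w=\sum_iw_i\phi_i$. The constraint on $\phi$ gives
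$$\phi_w-\phi_{w'}=-\beta^\top\sum_{i\in A\cap T}z_i\phi_i,$$
which has norm $o(1)$. Also $\|\phi_{w'}\|\le\frac12+\sqrt J$ by Cauchy–Schwarz. Consequently
$$\phi_w(u_*)\ge c_1/5,\qquad\|\phi_w\|\le2\sqrt J.\tag{6}$$

*Step 3: rounding.* Include each $i$ in $S$ independently with probability $w_i$, and call this law $\mathbb P_w$. The coordinates in $T$ are deterministic. For $i\notin T$, the vectors
$$\big(\dot\ell_i(\theta_*),\ \ddot\ell_i(\theta_*),\ \sqrt J\,\phi_i\big)$$
lie in a space of fixed dimension $D$ and are bounded independently of $J$ and $\rho$. By Lemma 3.1 and (5), with probability at least $cm^{-D/2}$,
$$|\dot\ell_S(\theta_*)|\le C_1,\qquad \ddot\ell_S(\theta_*)\preceq-\frac m{5L}\mathrm{Id},\qquad\|\phi_S-\phi_w\|\le \frac{C_1}{\sqrt J}.$$

On this event, localization gives $|\widehat\theta_S-\theta_*|\le C_2/m$, that is, $|u_S-u_*|\le C_2/\rho$. If $\rho\ge2C_2$, then $|u_S|\le1$. The gradient of a polynomial of degree less than $s$ is bounded on the unit ball by a constant times its norm. So (6) gives
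$$\phi_S(u_S)\ge\frac{c_1}5-\frac{C_1}{\sqrt J}-\frac{C_3\sqrt J}{\rho}.$$
Choose $J$ large, and then $\rho$ large, so that the right side is at least $c_1/10$.

*Step 4: uniform subsets.* Let $E$ be the event that $|u_S|\le1$ and $|\phi_S(u_S)|\ge c_1/10$. Under the uniform law on subsets, the density of $\mathbb P_w$ has second moment $\prod_i(1+(2w_i-1)^2)$, which is at most $m^C$ by (5). Cauchy–Schwarz gives
$$\mathbb P_{\rm unif}(E)\ge m^{-C}\,\mathbb P_w(E)^2\ge m^{-\kappa_0}$$
for an integer $\kappa_0$ that depends only on $p,s,L$.

*Step 5: all families at once.* The constrained families form a linear space of dimension $O(m)$, and $\|\phi_S\|\le\sqrt m\,\|\phi\|_*$ for every $S$. The unit sphere of this space has a net of mesh $c_1/(20\sqrt m)$ with $e^{O(m\log m)}$ points. Take $\kappa=\kappa_0+2$. Each net point is missed by all $F$ draws with probability at most $e^{-m^2}$. A union bound gives (4) with $C=20/c_1$. □

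### 3.3 The linear program

For $I\in\{A,A\cup B\}$, choose $\mathbb R^p$-valued polynomials $(\Phi_i)_{i\in I}$ of degree less than $s$ to solve
$$\text{minimize }\max_{S\in\mathcal S_I(t)}|\Phi_S(u_S)|_\infty\quad\text{subject to}\quad\frac1n\sum_{i\in A}\Phi_i(u)z_i^\top\equiv\mathrm{Id}.\tag{7}$$
Break ties by a fixed rule and set $Y_I^A(t)=\Phi_I(0)$. The inputs of this linear program are subsample fits only.

**Corollary 3.3 (Score reconstruction).** *On the event of Proposition 3.2,*
$$\boxed{\big|Y_I^A(t)-M_A(t)^{-1}\dot\ell_I(t)\big|\le Cm^{1-s}.}\tag{8}$$

*Proof.* Let $\Phi_i^\circ$ be the Taylor polynomial of degree $s-1$, at $u=0$, of
$$u\mapsto M_A(t+hu)^{-1}\dot\ell_i(t+hu).$$
These functions satisfy the constraint in (7) identically, so their Taylor polynomials do too. Each Taylor remainder is at most $Ch^s$ on the unit ball.

A fit in the window is interior, so $\dot\ell_S(\widehat\theta_S)=0$ for $S\in\mathcal S_I(t)$. The objective at $\Phi^\circ$ is therefore at most $Cmh^s$, and so is the objective at the minimizer $\Phi$. Apply (4) to each coordinate of $\Phi-\Phi^\circ$ and evaluate the sum at $u=0$. □

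## 4. Pooling the blocks and the $s^{q+1}$ frontier

### 4.1 The initializer

The reconstructed score carries the random factor $M_A(t)^{-1}$. To keep this factor from creating bias, we apply it only to the other half of the block. For worker $k$, let
$$U_k(t)=\frac1m\Big[Y^A_{A\cup B}(t)-Y^A_A(t)+Y^B_{A\cup B}(t)-Y^B_B(t)\Big].$$
Replace $U_k(t)$ by zero if it is undefined or has norm greater than one. Let $\bar U$ be the average over workers.

Define $\theta^{(0)}$ as a minimizer of $|\bar U(t)|$ over the points of the grid $m^{-s}\mathbb Z^p$ within distance $\lambda$ of $\widehat\theta_{\mathcal D_1}$. If that fit fails, $\theta^{(0)}$ is arbitrary.

**Theorem 4.1 (Refits attain order $s$).** *Uniformly over $\mathcal M_s$,*
$$\boxed{\theta^{(0)}-\widehat\theta_N=O_p\Big(m^{-s}+\frac1{m\sqrt K}\Big).}\tag{9}$$

*Proof.* Let $W_A(t)=M_A(t)^{-1}$ if $A$ is regular, and $W_A(t)=M^{-1}$ otherwise. Define $W_B$ likewise, and put
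$$U_k^*(t)=\frac1m\big[W_A(t)\dot\ell_B(t)+W_B(t)\dot\ell_A(t)\big].$$
This function is bounded on $\mathcal B$, and it is $O(\lambda)$ there when both halves are regular.

The ball $\mathcal B$ contains polynomially many grid points. Except with probability $O(m^{-s})$, both halves are regular and (8) holds for all four programs at all these points. The replacement by zero is then inactive. Therefore
$$\mathbb E\max_t|U_k(t)-U_k^*(t)|\le Cm^{-s},\tag{10}$$
where the maximum runs over the grid points of $\mathcal B$. The same bound holds for the averages $\bar U$ and $\bar U^*$.

The matrix $W_A$ depends only on $A$. Hence $(W_A(\theta_0)-M^{-1})\dot\ell_B(\theta_0)/m$ has mean zero, and by (3) its second moment is $O(m^{-2})$. Independence of the blocks gives
$$M\bar U^*(\theta_0)=g_N(\theta_0)+O_p\big(m^{-1}K^{-1/2}\big).$$
By (3) and the bounded derivative of $W_A$, the Jacobian of $U_k^*$ on $\mathcal B$ is
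$$-M^{-1}\Gamma+O\big(\delta_A+\delta_B+m^{-1}+|t-\theta_0|\big).$$
The average of $\delta_A+\delta_B$ over workers is $O_p(m^{-1/2})$.

Integrate the Jacobian from $\theta_0$ to $t$. Then use (2), (10) and the identity $(mN)^{-1/2}=m^{-1}K^{-1/2}$. Uniformly over the grid points of $\mathcal B$, this yields
$$M\bar U(t)=-\Gamma(t-\widehat\theta_N)+o_p(1)\,|t-\widehat\theta_N|+O_p(e_N),\tag{11}$$
where $e_N=m^{-s}+m^{-1}K^{-1/2}$.

Both $\widehat\theta_{\mathcal D_1}$ and $\widehat\theta_N$ are within $o_p(\lambda)$ of $\theta_0$. With probability tending to one, the search set thus lies in $\mathcal B$ and contains a point within $\sqrt p\,m^{-s}$ of $\widehat\theta_N$. By (11), the minimum of $|\bar U|$ is $O_p(e_N)$. Applying (11) at the minimizer proves (9). □

This is the form of initializer error that BG postulate in their equation (42), with $r=s$. No expansion of the bias has been used.

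### 4.2 Derivative phases

**Lemma 4.2 (Contraction).** *On $\mathcal M_s$, suppose $t-\widehat\theta_N=o_p(1)$. One phase at $t$ yields a point $t^+$ with $t^+-\widehat\theta_N=O_p(|t-\widehat\theta_N|^s)$.*

*Proof.* The phase gives the Taylor polynomial $G$ of $g_N$ at $t$, of degree $s-1$. Let $t^+$ minimize $|G|$ on a ball of small fixed radius about $t$.

With probability tending to one, this ball contains $\widehat\theta_N$, and the Jacobian of $G$ on it is within $1/(2L)$ of $-\Gamma$. Then
$$\frac{|t^+-\widehat\theta_N|}{2L}\le|G(t^+)-G(\widehat\theta_N)|\le2|G(\widehat\theta_N)|\le C|t-\widehat\theta_N|^s.\qquad\square$$

For $s=2$ this is the Newton step.

*Sufficiency on $\mathcal M_s$.* Theorem 4.1 and $q$ applications of Lemma 4.2 give distance $O_p(m^{-s^{q+1}})+o_p(N^{-1/2})$ from $\widehat\theta_N$.

*Sufficiency on $\mathcal M_2^b$.* Use the quarter-block extrapolation of BG. It gives weights $8/3$, $-2$ and $1/3$ to the block fit, the mean of the two half-block fits and the mean of the four quarter-block fits. These weights preserve the linear term in Assumption 2.2 and cancel $b_1$ and $b_2$.

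The remainder has mean $O(m^{-3})$ and second moment $O(m^{-2})$. The average over workers therefore satisfies
$$\theta^{(0)}-\widehat\theta_N=O_p\big(m^{-3}+m^{-1}K^{-1/2}\big).\tag{12}$$
After $q$ Newton steps the distance is $O_p(m^{-3\cdot2^q})+o_p(N^{-1/2})$. □

## 5. A cubic step under correct specification

In a correctly specified model, the quadratic error of a Newton step is a function of moments of the score and Hessian (Bartlett, 1953). The coordinator can estimate these moments from the spread of the messages it already receives.

At a point $t$, let $g_k,H_k$ be worker $k$'s average score and Hessian. Write $g,H$ for their means over workers, and put $\tilde g_k=g_k-g$ and $\tilde H_k=H_k-H$. Define
$$\widehat Q(v)=\frac1K\sum_{k}\Big[m(\tilde H_kv)(\tilde g_k^\top v)+\frac m2\tilde g_k\,(v^\top\tilde H_kv)+\frac{m^2}2\tilde g_k(\tilde g_k^\top v)^2\Big].$$
With $\nu=-H^{-1}g$, the update is
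$$\boxed{t^+=t+\nu+H^{-1}\widehat Q(\nu).}\tag{13}$$
This is Chebyshev's third-order iteration with an estimated third derivative.

**Proposition 5.1 (Cubic contraction).** *Let Assumptions 2.1 and 2.3 hold with $s=2$, and let $N^{\varepsilon}\le m\le N^{1/5}$ for a fixed $\varepsilon>0$. If the possibly data-dependent point $t$ satisfies $t-\theta_0=O_p(m^{-2}+N^{-1/2})$, then*
$$t^+-\widehat\theta_N=O_p(|t-\theta_0|^3)+o_p(N^{-1/2}).$$

*Proof.* First let $t$ be deterministic, and evaluate derivatives at $t$. For small $d$, uniformly in $x$,
$$\frac{f(x;t+d)}{f(x;t)}=1+\dot\ell^\top d+\tfrac12d^\top\ddot\ell\,d+\tfrac12(\dot\ell^\top d)^2+O(|d|^3).$$
Integrating against $f(\cdot;t)$ gives $\mathbb E_t\dot\ell=0$ and $\mathbb E_t[\ddot\ell+\dot\ell\dot\ell^\top]=0$.

Now take $d=\theta_0-t$, multiply the expansion by $\dot\ell+\ddot\ell d$, and integrate again. The terms of orders zero and one vanish, leaving
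$$\mathbb E[\dot\ell(t)+\ddot\ell(t)d]=Q(d)+O(|d|^3),\tag{14}$$
where
$$Q(v)=\mathbb E\big[(\ddot\ell v)(\dot\ell^\top v)+\tfrac12\dot\ell\,(v^\top\ddot\ell v)+\tfrac12\dot\ell(\dot\ell^\top v)^2\big].$$
In $Q$ the law and the derivatives are taken at $\theta_0$. Moving them from $t$ to $\theta_0$ changes the coefficients by $O(|d|)$.

Hoeffding's inequality on an $N^{-1}$-net of $\mathcal U$ gives $\sup_{\mathcal U}\|H_N-\mathbb EH_N\|=O_p(\sqrt{(\log N)/N})$. We also have the identity
$$g+Hd-g_N(\theta_0)=\int_0^1[H_N(t)-H_N(t+\tau d)]\,d\;\mathrm d\tau.$$
Hence, for data-dependent $t$ as well, its left side equals the left side of (14) plus $O_p(|d|\sqrt{(\log N)/N})$. This error is $o_p(N^{-1/2})$.

Multiply by $H^{-1}=-\Gamma^{-1}+o_p(1)$ and use (2) to obtain
$$\widehat\theta_N-t=\nu+H^{-1}Q(d)+O_p(|d|^3)+o_p(N^{-1/2}).\tag{15}$$
In particular $\nu=d+O_p(|d|^2+N^{-1/2})$. Therefore $Q(\nu)-Q(d)=O_p(|d|^3)+o_p(N^{-1/2})$.

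It remains to compare $\widehat Q$ with $Q$. The pairs $(g_k,H_k)$ are i.i.d., bounded and Lipschitz functions of $t$. By the same net argument, their empirical central moments of orders two and three are within $O_p(\sqrt{(\log N)/K})$ of the population ones, uniformly in $t$.

Those population moments are $m^{-1}$ and $m^{-2}$ times the central moments of a single observation. Since $\mathbb E\dot\ell(\theta_0)=0$, the coefficients of $\widehat Q-Q$ are
$$O_p\big(|d|+m^{5/2}\sqrt{(\log N)/N}\big).$$
We have $|\nu|^2=O_p(|d|^2+N^{-1})=O_p(m^{-4}+N^{-1})$. In the stated range of $m$, it follows that $\widehat Q(\nu)-Q(\nu)=O_p(|d|^3)+o_p(N^{-1/2})$. Comparing (13) with (15) completes the proof. □

*Sufficiency on $\mathcal M_2^{bc}$.* Start from (12). If $m>N^{1/5}$, that estimator is already efficient. Otherwise, condition (1) gives $m\ge N^{1/(2\gamma)}$ eventually. Then $q$ updates of the form (13) give distance $O_p(m^{-3^{q+1}})+o_p(N^{-1/2})$ from $\widehat\theta_N$. □

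Thus the seven fits and the messages of BG's quarter-block method already attain $17/18$. Only the coordinator's arithmetic changes.

## 6. Lower bounds in a two-point model

A mean of at most $m$ signs never lies in $(0,1/m)$. We place the true parameter in this gap, where no refit can reach it. Nested perturbations then limit what each phase reveals. The nesting is a randomized form of the adversary arguments used for root-finding (Brent et al., 1973).

### 6.1 The construction

Fix integers $r\ge\sigma\ge2$, and let $\eta=1/(4(q+1))$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $[-1,1]$. For a small $\varepsilon>0$ and $\omega_0,\dots,\omega_q\in[-1,1]$, define
$$c_0=\frac1{2m},\qquad h_0=\frac1{4m},\qquad a_0=\varepsilon h_0^{\,r},$$
$$c_{j+1}=c_j+a_j\omega_j,\qquad h_{j+1}=\eta a_j,\qquad a_{j+1}=\varepsilon h_{j+1}^{\,\sigma}.$$
Then $a_q\asymp m^{-r\sigma^q}$. Put $\mathcal I_j=[c_j-h_j,c_j+h_j]$ and
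$$\mu(\theta)=\theta-\sum_{j=0}^qa_j\omega_j\,\chi\Big(\frac{\theta-c_j}{h_j}\Big).\tag{16}$$

Choose $\varepsilon$, depending only on $\sigma$ and $q$, so that two properties hold:

- $a_j\le h_j/8$ for every $j$;
- the derivatives of $\mu(\theta)-\theta$ of orders $1,\dots,\sigma$ are at most $1/10$ in absolute value.

Each $\mathcal I_{j+1}$ then lies in the middle half of $\mathcal I_j$. The function $\mu$ is increasing and equals the identity outside $\mathcal I_0\subset(0,1/m)$. On the middle half of $\mathcal I_q$ it is a translation, so
$$\mu^{-1}(y)=y+c_{q+1}-c_0\qquad\text{for }|y-c_0|\le h_q/4.\tag{17}$$

Let $X\in\{-1,1\}$ have mean $c_0$. This law does not depend on $\omega$. On $\Theta=[-1,1]$ consider
$$\ell^{\rm Q}(x;\theta)=x\theta-\int_0^\theta\mu,\qquad\qquad\ell^{\rm L}(x;\theta)=\log\frac{1+x\mu(\theta)}2.$$
Both criteria are concave. For $\ell^{\rm L}$, this follows from $(1+x\mu)|\mu''|\le1/5<(\mu')^2$. Both have $\widehat\theta_S=\mu^{-1}(\bar X_S)$, true value $\theta_0=c_{q+1}$, and influence function $x-c_0$.

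The criterion $\ell^{\rm Q}$ satisfies Assumption 2.1 with $s=\sigma$. The criterion $\ell^{\rm L}$ is a correctly specified likelihood and, if $\sigma\ge3$, satisfies Assumption 2.1 with $s=\sigma-1$. For $p>1$, append independent fair signs with $\mu$ equal to the identity, and add the criteria.

### 6.2 Indistinguishability

**Theorem 6.1 (Lower bound).** *Suppose $\sqrt N\,m^{-r\sigma^q}$ is bounded away from zero. For either criterion, every $q$-phase refit procedure and all large $N$, there is an $\omega$ such that*
$$\boxed{\mathbb P\big(|\widetilde\theta-\widehat\theta_N|\ge c\,m^{-r\sigma^q}\big)\ge\tfrac12.}$$
*If $r=3$, all these models satisfy Assumption 2.2 with $b_1=b_2=0$, for every $n\le m$ and for $n=N$.*

*Proof.* For $|S|\le m$ we have $\bar X_S\notin\mathcal I_0$. Hence $\widehat\theta_S=\bar X_S$, whatever $\omega$ is.

Next, $Nh_q^2\ge Na_q\ge c\sqrt N$. By Hoeffding's inequality and (17),
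$$\widehat\theta_N=\bar X_N+c_{q+1}-c_0\tag{18}$$
except with probability $2e^{-c\sqrt N}$.

Let the $\omega_j$ be independent and uniform on $[-1,1]$. Condition on the data and on the procedure's randomness, both of which are independent of $\omega$. Consider a reference run in which phase $j$ is answered using only the terms with indices $0,\dots,j-1$ in the sum (16).

In this run, the $j$th query point $t_j$ depends only on $\omega_0,\dots,\omega_{j-2}$. Given those variables, $c_j$ is uniform on an interval of length $2a_{j-1}$. Therefore
$$\mathbb P(t_j\in\mathcal I_j)\le h_j/a_{j-1}=\eta.$$
If $t_j\notin\mathcal I_j$, the omitted terms vanish near $t_j$. By induction on $j$, the true run equals the reference run except with probability $q\eta$.

The reference output does not depend on $\omega_q$. Given the other variables, the right side of (18) is uniform on an interval of length $2a_q$. The output is within $\eta a_q$ of it with probability at most $\eta$. Thus
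$$\mathbb P(|\widetilde\theta-\widehat\theta_N|>\eta a_q)\ge1-(q+1)\eta-o(1)=\tfrac34-o(1).$$
Some fixed $\omega$ attains this bound.

Finally, for $n\le m$ the remainder is the constant $R_n=c_0-\theta_0$, and $|R_n|\le2a_0\le m^{-r}\le n^{-r}$. For $n=N$ the remainder is bounded, and it vanishes on the event (18). This proves the last assertion. □

*Necessity in Theorem 2.5.* If (1) fails, then $\sqrt N\,m^{-\gamma}$ is bounded away from zero along a subsequence. Apply Theorem 6.1 along it, with these choices:

- for $\mathcal M_s$, take $\ell^{\rm Q}$ and $r=\sigma=s$;
- for $\mathcal M_2^b$, take $\ell^{\rm Q}$, $r=3$ and $\sigma=2$;
- for $\mathcal M_2^{bc}$, take $\ell^{\rm L}$ and $r=\sigma=3$.

In each case $r\sigma^q=\gamma$. □

**Remark 6.2 (Additional information does not help).** The proof is unchanged if the procedure also receives the raw observations and the fits on all resamples of size at most $m$. It may also receive derivatives of every positive order, for every observation, at each fit and each query point. The bounds therefore cover analytical corrections built from derivatives at the local fits.

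## 7. Averaging and refit accounting

The initializer of Theorem 4.1 pools the workers nonlinearly and uses polynomially many refits. The next two results explain these features. The first extends the exponent $s/2$ from the jackknives of Jiao and Han (2020) to general local statistics.

**Proposition 7.1 (Limit of averaging).** *Let $p=1$ and fix $\varepsilon,C>0$. For all large $m$ there is a criterion $\ell$ with the following property. Every block statistic $\Xi$ with $|\Xi|\le m^C$, even one designed for $\ell$, satisfies $|\mathbb E\Xi-\theta_0|\ge c\,m^{-s/2-\varepsilon}$ for some $P$ with $(\ell,P)\in\mathcal M_s$.*

*Proof.* Use $\ell^{\rm Q}$ on $\Theta=\mathbb R$ with
$$\mu^{-1}(y)=y+c'h^s\cos(\pi y/h),\qquad h=m^{-1/2-\varepsilon/s},$$
where $c'$ is small. If the signs have mean $y$, then $\theta_0=\mu^{-1}(y)$.

The block likelihood ratio between means $y+\tau$ and $y$ is $\prod_i\big(1+\tau(X_i-y)/(1-y^2)\big)$. Its coefficient of $\tau^k$ has second moment $\binom mk(1-y^2)^{-k}$. Hence $|\partial_y^k\mathbb E_y\Xi|\le C_km^{C+k/2}$ for $|y|\le1/2$.

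The $k$th difference of $\mathbb E_y\Xi$ on $0,h,\dots,kh$ is therefore at most $C_km^{C-k\varepsilon/s}$. For a large fixed $k$ this is $o(h^s)$. The same difference of $\mu^{-1}$ has modulus $2^kc'h^s$. So the bias is at least $c'h^s/2$ at one of these points. □

**Proposition 7.2 (Number of refits).** *Suppose $q=0$ and only $F$ fits per worker are used, on subsets chosen independently of the data. Under some model in $\mathcal M_s$, with probability at least $3/8$,*
$$|\widetilde\theta-\theta_0|\ge c\,m^{-s/2}(KF)^{-s/p}.$$

*Proof.* Let $X$ be uniform on $[-1,1]^p$. For small $\varepsilon>0$, take the two criteria
$$\ell^\pm(x;\theta)=x^\top\theta-\tfrac12|\theta|^2\pm\varepsilon h^s\theta_1\chi(|\theta|/h)$$
on $\mathbb R^p$. Both models lie in $\mathcal M_s$, and their true values are $2\varepsilon h^s$ apart. Both give the fit $\bar X_S$ whenever $|\bar X_S|>h$.

Each $\bar X_S$ has density at most $Cm^{p/2}$. Take $h=c'm^{-1/2}(KF)^{-1/p}$ with $c'$ small. Then all $KF$ fits agree under the two criteria with probability at least $3/4$. On that event, the output is at least $\varepsilon h^s$ from one of the two true values. □

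At the boundary $K=m^{2s-1}$, an error $O_p(m^{-s})$ thus requires $F\ge c\,m^{p/2-2s+1}$ such refits. This grows polynomially in $m$ when $p>4s-2$.

## 8. Limitations and research agenda

### 8.1 Access and computation

The lower bounds do not apply to workers that solve reweighted or modified problems, or that evaluate derivatives at arbitrary points of their own. Nor do they apply to a coordinator that knows the likelihood.

The exponent $\kappa$ in Proposition 3.2 has not been optimized, so Theorem 4.1 establishes attainability and makes no claim of speed. The sharp dependence on refits and transmitted bits remains open.

### 8.2 Uniformity and regularity

The frontiers are minimax, and the hard models depend on $N$. They satisfy the bias expansion at every size up to $m$ and at size $N$, which covers the sizes at which BG impose it. We have not proved the last two rows of Table 1 for the smaller classes in which the expansion holds at every sample size. Our upper bounds assume bounded scores, which excludes the exponential example of BG.

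### 8.3 Correct specification without a bias expansion

The lower bound for $\mathcal M_s$ uses a quasi-likelihood. For the correctly specified members of $\mathcal M_2$, a gap remains. Theorem 4.1 and Proposition 5.1 give the order $2\cdot3^q$, with Lemma 4.2 used instead when $m>N^{1/5}$. Theorem 6.1 excludes any order above $3^{q+1}$. With one phase, the exponent for this class lies between $11/12$ and $17/18$.

## 9. Conclusion

For concave criteria with a bounded score of smoothness $s$, subsample fits determine the estimator to order $m^{-s}$ and, in the worst case, no further. Each derivative phase then multiplies the attainable order by exactly $s$.

The exponents $7/8$ and $11/12$ of BG turn out to be the exact one-phase frontiers of two quasi-likelihood classes. In their correctly specified setting, with concavity, bounded derivatives and uniform constants, the exponent improves to $17/18$ with the same messages. No refit procedure improves it further.

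## A. Proof of the small-ball lemma

We use a test function of the kind familiar from linear programming bounds for packings (Cohn and Elkies, 2003). Constants in this appendix depend only on $D$.

Let $b(y)=(1-|y|^2)_+^3$ on $\mathbb R^D$. On the unit ball, with $\tau=1-|y|^2$,
$$\Delta b=24\tau(1-\tau)-6D\tau^2.$$
This is nonnegative for $\tau\le\tau_0=4/(4+D)$, and it is at least $-(6D/\tau_0)b$ for $\tau\ge\tau_0$. Hence $\Delta b+\Lambda^2b\ge b$, where $\Lambda^2=1+6D/\tau_0$.

Put $\zeta=b*(\Delta b+\Lambda^2b)$. This function is bounded, nonnegative, supported in $|y|\le2$, and at least $c$ on $|y|\le1$. Since $\widehat b$ is real, the Fourier transform of $\zeta$ satisfies
$$\widehat\zeta(x)=(\Lambda^2-|x|^2)\,\widehat b(x)^2\le C\,\mathbf 1\{|x|\le\Lambda\}.$$

Let $Z=\sum_i(\xi_i-w_i)v_i$. For a small $\delta>0$, put $\psi(y)=\frac12\delta^2\operatorname{Var}(y^\top Z)$. When $|y|\le2$, each summand of $\delta y^\top Z$ is centered and bounded by $2\delta$. Expanding the logarithm of each characteristic function gives
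$$\mathbb Ee^{\mathrm i\delta y^\top Z}=e^{-\psi(y)(1+O(\delta))}=e^{-\psi(y)}+O\big(\delta e^{-\psi(y)/2}\big).$$

Because $\psi$ is a nonnegative quadratic form, substituting $2y$ for $y$ gives
$$\int_{|y|\le2}e^{-\psi/2}\le2^D\int_{|y|\le1}e^{-\psi}.$$
Therefore
$$C\,\mathbb P(|Z|\le\Lambda/\delta)\ge\mathbb E\widehat\zeta(\delta Z)=\int\zeta(y)\,\mathbb Ee^{\mathrm i\delta y^\top Z}\,\mathrm dy\ge(c-C'\delta)\int_{|y|\le1}e^{-\psi}.$$

Fix $\delta$ so that $c-C'\delta\ge c/2$. Since $\psi(y)\le k|y|^2$, the last integral is at least a constant times $k^{-D/2}$. This proves Lemma 3.1 with $C_D=\Lambda/\delta$. □
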